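# The value of a perfect forecast in retail pricing with geometric Brownian demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who must clear stock by a deadline would earn more if future demand were known. We determine how much more, when demand is a function of price multiplied by an observed, driftless geometric Brownian motion. Optimal dynamic pricing earns at least a fraction $\kappa^*$ of the expected profit available with a perfect forecast, where profit is counted relative to selling nothing. This holds for every volatility, deadline and stock level, and for every bounded demand function whose revenue rate vanishes at high prices. The constant is best possible. It is defined by a first-order differential equation, lies between $3/4$ and $0.777$, and is numerically about $0.772$.

We also solve the problem without a deadline. Its marginal values of stock, without and with the forecast, are exactly the gambler's and the prophet's values in the classical problem of selling one item to Poisson offers. The deterministic pricing heuristic has no uniform guarantee, and neither does optimal pricing if demand has a small positive drift.

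## 1 Introduction

Suppose a retailer has a large stock of one product, a deadline, and a level of demand that moves randomly over time. The retailer can watch that level and adjust the price, but stock sold cheaply in a quiet week is not available when demand later surges. This article asks what a perfect forecast would be worth to such a retailer.

We work in the model of Riseth (2017), where sales are a continuum and demand is scaled by a geometric Brownian motion (GBM) without drift. That article solves the deterministic problem for linear and exponential demand. It then finds, by asymptotics and simulation for linear demand, that the deterministic policy is close to optimal at moderate volatility. Both policies in that comparison are ignorant of the future, so it does not measure the cost of this ignorance.

Two other revenue management articles are close to ours. Xu and Hopp (2006) solve the GBM model in closed form for isoelastic demand. Chen and Farias (2013) prove performance guarantees for re-optimized fixed prices when the market size follows one of a family of Gaussian processes. We know of no earlier sharp comparison with perfect foresight in either setting.

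In optimal stopping, comparisons with perfect foresight are called prophet inequalities. For independent, identically distributed offers, the best constant is $0.745\ldots$ (Hill and Kertz 1982; Kertz 1986; Correa et al. 2021). Allaart (2007) extends this to offers arriving as a Poisson process. For a fixed distribution in an extreme-value domain of attraction, the limiting ratio is at least $0.776\ldots$ (Kennedy and Kertz 1991; see also Livanos and Mehta 2024). We borrow from this literature the method of characterizing a worst case by a differential equation.

We show that, without a deadline, the diffusion model reduces exactly to the Poisson stopping problem. The ratio of demand to stock plays the role of the time remaining. Total profit is an average over these times, and this produces the constant $\kappa^*$. A deadline destroys the exact reduction, and most of our work goes into showing that the constant survives.

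Section 2 formulates the problem and states the main result. Section 3 solves the problem without a deadline and constructs the worst demand functions. Section 4 proves the guarantee for every deadline. Two limits of the guarantee are given in Section 5, and Section 6 concludes. The appendix establishes the properties of integrated GBM that we need.

## 2 Formulation of the two decision problems

Prices lie in a Borel set $A\subset[0,\infty)$, and unsold stock costs $C\ge0$ per unit. Throughout, a *demand function* is a bounded Borel function $q:A\to[0,\infty)$ with $aq(a)\to0$ as $a\to\infty$ in $A$, and with $(a+C)q(a)$ not identically zero. No concavity is assumed.

In the dimensionless model of Riseth (2017), the deadline is $1$ and
$$dG=\sigma G\,dW,\qquad dS=-q(\alpha)G\,dt\quad\text{(stopped at zero)},\qquad S(0)=G(0)=1.$$
Here $\alpha$ is the price, $S$ is the stock and $\sigma>0$. We multiply time by $\sigma^2/2$ and $q$ by $2/\sigma^2$. The deadline becomes $T=\sigma^2/2$, and $dG=\sqrt2\,G\,dW$. Other initial states $(s,g)$ reduce to this one on replacing $q$ by $gq/s$ and multiplying profits by $s$.

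Let $T_h$ be the earlier of $T$ and the time at which stock runs out. Selling nothing yields the profit $-C$. The profit in excess of this is the *gain*
$$\int_0^{T_h}(\alpha(t)+C)\,q(\alpha(t))\,G(t)\,dt.$$
When $C=0$, the gain is the revenue.

**Definition 2.1.** The *retailer's value* $v_T$ is the supremum of the expected gain over policies that are progressively measurable with respect to $G$. The *forecast value* $\bar v_T$ is the expectation of the supremum of the gain over all price paths, taken separately for each path of $G$.

### 2.1 The guarantee

For $\kappa\in(0,1)$, put $Y(r)=\log\frac{\kappa}{\kappa-r}$ and consider
$$\xi^2\varrho'(\xi)=\bigl(\min\{\xi,1\}-\varrho\bigr)\,Y(\varrho).\tag{1}$$
We take the solution given for $\xi\ge1$ by
$$\int_{\varrho(\xi)}^{\kappa}\frac{dr}{(1-r)Y(r)}=\frac1\xi,\tag{2}$$
and continue it to the left for as long as $\varrho(\xi)<\xi$. On this range it is increasing, and it is positive by uniqueness for (1).

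**Definition 2.2.** The number $\kappa$ is *admissible* if $\varrho(\xi)<\xi$ for all $\xi\in(0,1]$. Let $\kappa^*$ be the supremum of the admissible numbers.

**Result 1.** *For every $C\ge0$, every demand function and every $T>0$,*
$$v_T\ge\kappa^*\,\bar v_T.$$
*For each $C\ge0$ the constant cannot be increased, even for continuous, decreasing demand functions on compact intervals. It satisfies*
$$\frac34\le\kappa^*\le\frac{3^{2/3}}{\Gamma(1/3)}<0.777.$$

**Remark 1.** Matching (2) with a series for the solution of (1) that leaves the origin with slope $1-\kappa$ gives $\kappa^*\approx0.772$. These digits are a numerical estimate and are not used below.

### 2.2 Shadow prices and verification

For $p\ge0$, define
$$H(p)=\sup_{a\in A}\,(a+C-p)^+q(a).$$
This function is convex and Lipschitz, and it decreases to zero. Hence $H(p)=\int_p^\infty y$ for a bounded, nonincreasing $y\ge0$. We interpret $y(p)$ as the demand chosen when a unit of stock is valued at $p$. Write
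$$\bar p=\sup\{p:y(p)>0\},\qquad M_t=\int_0^tG(t')\,dt'.$$

**Lemma 2.1.** $\displaystyle \bar v_T=\int_0^\infty\mathbb E\min\{1,y(p)M_T\}\,dp$.

*Proof.* Fix a path of $G$. Every price path gains at most $p+M_TH(p)$, for each $p\ge0$. The minimum of this bound over $p$ is $\int_0^\infty\min\{1,y(p)M_T\}\,dp$.

Conversely, let $(x,r)$ lie in the convex hull of the origin and the points $(q(a),(a+C)q(a))$, and suppose $M_Tx\le1$. Posting finitely many prices for the corresponding shares of $M_T$ gains at least $M_Tr$. Any unused share is left to the end, where further sales can only add to the gain. The origin is strictly feasible, so Lagrangian duality shows that the supremum of these gains is $\min_{p\ge0}\{p+M_TH(p)\}$. ∎

We use the similarity form $g\phi(\tau,\xi)$ of Riseth (2017), where $\xi=s/g$ and $\tau$ is the time remaining. The Hamilton–Jacobi–Bellman (HJB) equation is
$$\phi_\tau=\xi^2\phi_{\xi\xi}+H(\phi_\xi).$$
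Put $z=1/\xi$ and $V=\phi_\xi$, so that
$$\phi(\tau,\xi)=\int_{1/\xi}^\infty V(\tau,z)\,\frac{dz}{z^2}.\tag{3}$$
The HJB equation then reads $\phi_\tau=H(V)-V_z$.

**Lemma 2.2.** *Let $V\ge0$ be $C^1$ on $[0,T]\times(0,\infty)$ and nondecreasing in $z$. Suppose that $V_\tau$ is bounded and (3) is finite.*

(i) *If $\phi_\tau\ge H(V)-V_z$, then $v_T\le\phi(T,1)$.*

(ii) *If $V$ is bounded, $V<\bar p$ and $\phi_\tau\le H(V)-V_z$, then*
$$v_T\ge\phi(T,1)-\mathbb E\int_0^1V\bigl(0,G(T)/s\bigr)\,ds.$$

*Proof.* Add the gain up to time $t$ to
$$G\phi(T-t,S/G)=\int_0^{S}V(T-t,G/s)\,ds.$$
By Itô's formula, the sum has drift
$$G\,\bigl[(\alpha+C-V)q(\alpha)-V_z-\phi_\tau\bigr]$$
before $T_h$. In case (i) the sum is a nonnegative local supermartingale, which proves the claim.

In case (ii) the martingale part has a bounded integrand. Choose finitely many prices that attain $H(p)$ to within $\varepsilon$ on the range of $V$. Put $p(t)=V(T-t,G(t)/S(t))$. At each point $t_j$ of a time grid, post the best of these prices for $p(t_j)$, and hold it until $t_{j+1}$. The drift is then at least
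$$-G\bigl(\varepsilon+2\|q\|_\infty|p(t)-p(t_j)|\bigr).$$

The function $V(\tau,1/\xi)$ is bounded, continuous, monotone in $\xi$ and uniformly Lipschitz in $\tau$. It is therefore uniformly continuous. Also, $S$ has Lipschitz constant at most $\|q\|_\infty\max_{[0,T]}G$ under every policy. Thus $p(t)-p(t_j)\to0$ uniformly on each path as the mesh tends to zero. Apply dominated convergence and let $\varepsilon\to0$. ∎

To meet the boundedness assumption in (ii), we use *approximations* $\tilde y\le y$. These are continuous, nonincreasing, nonnegative functions that are positive exactly on a bounded interval $[0,\tilde p)$. There is a sequence of approximations increasing to $y$ almost everywhere. We write $\tilde H(p)=\int_p^\infty\tilde y\le H(p)$.

## 3 Solution without a deadline

Dufresne (1990) proved that, for $\nu>0$, the reciprocal of $\int_0^\infty e^{\sqrt2W(t)-\nu t}\,dt$ has the gamma distribution with shape $\nu$ and scale $1$. Our model has $\nu=1$, so $1/M_\infty$ is a standard exponential variable. Define $\omega(z)=\min\{1,1/z\}$ and
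$$\Pi(x)=\mathbb E\min\{1,xM_\infty\}=\int_0^\infty e^{-t}\omega(t/x)\,dt=\int_1^\infty(1-e^{-zx})\,\frac{dz}{z^2}.$$
The function $\Pi$ is concave, with
$$\Pi'(x)=E_1(x):=\int_x^\infty\frac{e^{-t}}{t}\,dt,\qquad \Pi(x)-x\Pi'(x)=1-e^{-x}.$$

### 3.1 Reduction to a single item

**Result 2.** *Fix a demand function. Define $V$ and $\bar V$ by*
$$V'=H(V),\quad V(0)=0,\qquad\qquad \bar V(z)=\int_0^\infty\bigl(1-e^{-zy(p)}\bigr)\,dp.\tag{4}$$
*As $T\to\infty$, the two values from the initial state $(s,g)$ converge in $[0,\infty]$ to*
$$v_\infty=\int_0^sV(g/s')\,ds',\qquad\qquad \bar v_\infty=\int_0^s\bar V(g/s')\,ds'.$$

*Proof.* By rescaling we may take $s=g=1$. Lemma 2.1 and monotone convergence give $\bar v_\infty=\int_0^\infty\Pi(y(p))\,dp$, which is the second formula.

If the first integral is finite, Lemma 2.2(i) shows that it bounds every $v_T$. For the reverse inequality, apply Lemma 2.2(ii) to the solution of $\tilde V'=\tilde H(\tilde V)$, $\tilde V(0)=0$. The error term vanishes as $T\to\infty$, because $G(T)\to0$ and $\tilde V$ is bounded. Finally, $\tilde V\uparrow V$ as $\tilde y\uparrow y$. ∎

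Suppose that one item is for sale during a period of length $z$, and that offers above $p$ arrive as a Poisson process of rate $y(p)$. Then $V(z)$ is the optimal stopping value (Karlin 1962), and $\bar V(z)$ is the expected best offer. Allaart (2007, Theorem 3.2) proves that $\bar V\le(1.3414\ldots)V$. So, without a deadline, the *marginal* values of stock satisfy the Hill–Kertz inequality with constant $0.745\ldots$.

The equation $V'=H(V)$ is also the HJB equation for the last unit in the Poisson pricing model of Gallego and van Ryzin (1994). In the original time units, our retailer prices as if holding one item with time $2g/(\sigma^2s)$ remaining.

**Example 3.1.** We use the original time units. For $q(a)=q_1-a$ on $[0,q_1]$ with $C\le q_1$, the maximizer in the stationary HJB equation is
$$a=q_1-\Bigl(\frac{2}{q_1+C}+\frac{g}{\sigma^2s}\Bigr)^{-1}.$$
For $q(a)=q_1e^{-a}$ on $[0,\infty)$ with $C\le1$, it is
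$$a=1-C+\log\Bigl(1+\frac{2q_1e^{C-1}g}{\sigma^2s}\Bigr).$$

### 3.2 Properties of the constant

Given the solution of (1)–(2), define
$$r(t)=\varrho(1/t),\qquad \lambda(t)=Y(r(t)),\qquad B(t)=\kappa E_1(\lambda(t)).$$
Then $r=\kappa(1-e^{-\lambda})$ and $r'=-(\omega-r)\lambda$. It follows that
$$B(0)=0,\qquad B'=\omega-r.\tag{5}$$
The tangent to $\Pi$ at $\lambda(t)$ gives
$$\kappa\Pi(x)\le r(t)+xB(t)\quad\text{for all }x>0,\quad\text{with equality at }x=\lambda(t).\tag{6}$$
With $d=(1-\kappa)/\kappa$, equation (2) becomes
$$t=\int_{\lambda(t)}^\infty\frac{dx}{x(1+de^x)}\le\frac{E_1(\lambda(t))}{d},\qquad 0<t\le1.\tag{7}$$

**Lemma 3.1.** *The number $3/4$ is admissible, and every admissible $\kappa$ is at most $3^{2/3}/\Gamma(1/3)$. If $\kappa\ge3/4$ is admissible, then $\varrho$ is convex on $(0,1]$ and concave on $[1,\infty)$.*

*Proof.* Put $w=\varrho/\xi$ and $L(r)=Y(r)/r$. The function $L$ is increasing and exceeds $1/\kappa$. For $\xi\le1$, equation (1) reads
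$$\varrho'=w(1-w)L(\varrho),\qquad \xi w'=wD,\qquad D:=(1-w)L(\varrho)-1.$$

Take $\kappa=3/4$. The integral in (7) with lower limit $\log(3/2)$ equals $0.957\ldots<1$. Hence $\lambda(1)<\log(3/2)$, that is, $w(1)<1/4$. Since $D>0$ whenever $w\le1/4$, the function $w$ stays below $1/4$ as $\xi$ decreases. So $3/4$ is admissible.

For any admissible $\kappa$, equations (5) and (6) with $x=1/(3t)$ give
$$(t^{-1/3}B)'\le t^{-1/3}\bigl[\omega(t)-\kappa\Pi(1/(3t))\bigr].$$
The function $t^{-1/3}B$ is nonnegative and vanishes at zero. Integration over $(0,\infty)$ therefore yields
$$0\le\tfrac92\bigl(1-\kappa\,3^{-2/3}\Gamma(1/3)\bigr).$$

Now let $\kappa\ge3/4$ be admissible, so that $0.28<d\le1/3$. Since $E_1(1)<0.22$, equation (7) gives $\lambda(1)<1$. Thus $w(1)<0.777(1-e^{-1})<1/2$.

Suppose that $D(\xi_0)<0$ for some $\xi_0\le1$. As $\xi$ decreases from $\xi_0$, $w$ increases and $L(\varrho)$ decreases, so $D$ stays below $D(\xi_0)$. Then $w$ reaches $1$, contrary to admissibility. Hence $w$ is nondecreasing and below $1/2$ on $(0,1]$. It follows that $\varrho'=w(1-w)L(\varrho)$ is nondecreasing there.

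For $\xi=1/t>1$, differentiating (1) gives
$$\xi\varrho''/\varrho'=t(1+de^\lambda-\lambda)-2.$$
If $\lambda\le1$, the first term is at most $1+e/3<2$. If $\lambda\ge1$, it is at most $tde^\lambda\le e^\lambda E_1(\lambda)\le1$, by (7). Thus $\varrho''<0$. ∎

### 3.3 The worst demand functions

**Lemma 3.2.** *Let $C\ge0$, and let $\kappa\in(0,1)$ be inadmissible. There is a continuous, decreasing demand function on a compact interval with $v_T<\kappa\bar v_T$ for all large $T$.*

*Proof.* There is a first $t_0>1$ with $r(t_0)=\omega(t_0)$. Extend the decreasing function $\lambda$ by the constant $\lambda_0=\lambda(t_0)>0$ on $(t_0,\infty)$. By (7), it is integrable near zero. Define
$$m(t)=\exp\Bigl(-\int_0^t\lambda\Bigr),\qquad \Delta=\int_0^\infty m\,\bigl[\omega-\kappa\Pi(\lambda)\bigr]\,dt.$$
On $(0,t_0)$ the integrand is $(mB)'$, by (5) and (6). This interval contributes $m(t_0)B(t_0)$. For $t>t_0$,
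$$\omega(t)-\kappa\Pi(\lambda_0)<-\lambda_0B(t_0),$$
so the remaining contribution is less than $-m(t_0)B(t_0)$. Hence $\Delta<0$. By dominated convergence, this remains true if we cap $\lambda$ at a large constant and redefine $m$ accordingly. We do so.

Set $V(t)=\int_0^tm$ and $y(V(t))=\lambda(t)$, with $y=0$ beyond the finite limit $V(\infty)$. Then $\int_{V(t)}^\infty y=m(t)=V'(t)$, so $V$ solves (4). Result 2 gives
$$v_\infty-\kappa\bar v_\infty=\int_0^\infty\omega V'\,dt-\kappa\int_0^\infty\Pi(y(p))\,dp=\Delta<0.$$

It remains to produce a demand function with this $y$. For $x\in[\lambda_0,y(0)]$, let demand equal $x$ at the price $a(x)$ defined by
$$a(x)+C=\int_0^\infty\min\{1,y(p)/x\}\,dp.$$
This price is continuous and strictly decreasing in $x$. We have $(a(x)+C-p)x\le\int_p^\infty y$, with equality at $x=y(p)$ when $p<V(\infty)$. Thus $H(p)=\int_p^\infty y$. Stretching the $p$-axis beforehand makes all prices nonnegative and does not change the ratio of the two values. ∎

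Lemmas 3.1 and 3.2 prove the bounds on $\kappa^*$ and the sharpness in Result 1.

## 4 Impact of the deadline

For finite $T$, the variable $1/M_T$ is no longer exponential. We use its hazard rate, after smoothing, to build a stopping problem in which offers arrive at a time-dependent rate. We show first that this problem gives a subsolution of the HJB equation, and then that it satisfies the inequality with constant $\kappa^*$.

### 4.1 The distribution of market size

Fix an integer $n\ge1$, which will later tend to infinity. For $0\le\tau\le T$ and $u>0$, define
$$\ell(\tau,u)=\frac1{n!}\,\mathbb E\bigl[(M_\tau+G(\tau)/u)^{-n}\bigr],\qquad f=e^{-u}\ell,\qquad Q(\tau,u)=\int_u^\infty f(\tau,w)\,dw.$$
Suppressing $\tau$, put
$$\Lambda=-\log Q,\qquad c=u\Lambda_u,\qquad K=u-c,\qquad \beta=\frac{u\ell_u}{\ell},$$
$$\eta(u)=u\,c(u)\int_u^\infty\frac{Q(w)}{Q(u)}\,\frac{dw}{w^2}.$$
The appendix proves the following. All monotonicity statements refer to $u$.

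**Lemma 4.1.** *These functions are smooth and have the following properties.*

(a) *$f(\tau,\cdot)$ is a probability density, bounded by a constant times $u^ne^{-u}$. We have $Q(T,u)\le\mathbb P(M_T<1/u)$, and $Q(0,u)\to1$ as $n\to\infty$.*

(b) *$c_\tau=u(c\beta)_u$, the ratio $c_\tau/c$ is bounded, and $uK_u-K=-c(\beta-K)$.*

(c) *$\beta\in(0,n]$ is nonincreasing, $c/u\in(0,1]$ is nondecreasing, and $k:=c/\Lambda\ge1$ is nonincreasing.*

(d) *$\eta\le1$, and for $u_1\le u_2$,*
$$K(u_2)-K(u_1)\ge-\eta(u_2)\bigl(\beta(u_1)-\beta(u_2)\bigr).$$

Part (a) implies that, for $b>0$,
$$\mathbb E\min\{1,bM_T\}\le\Pi_T(b):=\int_1^\infty\bigl(1-Q(T,zb)\bigr)\,\frac{dz}{z^2}.\tag{8}$$

### 4.2 A subsolution

Fix an approximation $\tilde y$. For each $\tau$, let $V(\tau,\cdot)$ solve
$$V_z=\frac1z\int_V^{\tilde p}c\bigl(\tau,z\tilde y(p)\bigr)\,dp,\qquad V(\tau,0)=0.\tag{9}$$
If $c(u)$ were equal to $u$, this would be the equation in (4). By Lemma 4.1, the right side of (9) and its derivatives in $\tau$ and $V$ extend continuously to $z=0$. Thus $V$ is $C^1$. The right side is nondecreasing in $z$, positive for $V<\tilde p$, and zero at $V=\tilde p$. Hence $V$ increases strictly from $0$ towards $\tilde p$ as $z\to\infty$. Define $\phi$ by (3).

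**Lemma 4.2.** *The derivative $V_\tau$ is bounded, and $\phi_\tau\le\tilde H(V)-V_z$.*

*Proof.* For a function $\psi(\tau,u)$, write
$$\langle\psi\rangle=\int_V^{\tilde p}\psi(\tau,z\tilde y(p))\,dp,\qquad \psi^*=\psi(\tau,z\tilde y(V)).$$
Then $zV_z=\langle c\rangle$, and for the functions $c\beta$ and $K$ we may differentiate under the integral:
$$z\partial_z\langle\psi\rangle=\langle u\psi_u\rangle-\psi^*\langle c\rangle.\tag{10}$$

Differentiating (9) in $\tau$ gives
$$z\partial_zV_\tau=\langle c_\tau\rangle-c^*V_\tau.\tag{11}$$
Since $c^*\ge0$ and $c_\tau/c$ is bounded, $|V_\tau|$ is at most a constant times $V$.

Define
$$U=\langle c\beta\rangle-V_\tau,\qquad N=\langle c(\beta-\beta^*)\rangle.$$
Both $\tilde y$ and $\beta$ are nonincreasing, so $0\le N\le nzV_z$. Equations (10) and (11), with Lemma 4.1(b), give $zU_z=c^*(N-U)$. Since $U\to0$ as $z\to0$,
$$U(z)=\int_0^zc^*(w)N(w)\exp\Bigl(-\int_w^zc^*(w')\frac{dw'}{w'}\Bigr)\frac{dw}{w}.$$
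Let $b=\tilde y(V(w))$. For $w'\ge w$ we have $c^*(w')\le c(w'b)$, so the exponential is at least $Q(zb)/Q(wb)$. Integrate over $z>z_0$, discard the contribution of $w<z_0$, and use the definition of $\eta$. This gives
$$\int_{z_0}^\infty U\,\frac{dz}{z^2}\ \ge\ \int_{z_0}^\infty\eta^*N\,\frac{dw}{w^2},\tag{12}$$
and the right side is finite.

Next put $J=\tilde H(V)-V_z=\langle K\rangle/z\ge0$. By (10) and Lemma 4.1(b),
$$-z^2J_z=\langle c\beta\rangle+\langle c(K^*-K)\rangle.$$
Lemma 4.1(d) bounds the last term below by $-\eta^*N$. Therefore
$$-z^2J_z\ \ge\ V_\tau+U-\eta^*N.$$
Divide by $z^2$ and integrate from $z_0$ to infinity. Using $J\ge0$ and (12), we obtain
$$J(z_0)\ \ge\ \int_{z_0}^\infty V_\tau\,\frac{dz}{z^2}=\phi_\tau(\tau,1/z_0).\qquad∎$$

### 4.3 Comparison with the forecast

**Lemma 4.3.** *If $\kappa\ge3/4$ is admissible, then*
$$\phi(T,1)\ge\kappa\int_0^{\tilde p}\Pi_T(\tilde y(p))\,dp.$$

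*Proof.* Fix $\tau=T$. The idea is to write $\Pi_T$ as a mixture of values of $\Pi$ and then average the inequality (6).

*Step 1: the mixture.* For $b>0$, define $\omega_b$ by $\omega_b(\Lambda(zb))=\omega(z)$. With $t=\Lambda(u)$,
$$t\,\omega_b(t)=\min\Bigl\{t,\ \frac{b\Lambda(u)}{u}\Bigr\},\qquad \frac{d}{dt}\,\frac{\Lambda(u)}{u}=\frac{1-1/k(u)}{u}.$$
By Lemma 4.1(c), the last expression is nonnegative and decreases to zero. Thus $t\omega_b(t)$ is concave, with slope $1$ near zero and limiting slope $0$. There is therefore a probability measure $\nu_b$ on $(0,\infty)$ such that
$$t\,\omega_b(t)=\int\min\{t,x\}\,\nu_b(dx),\qquad\text{that is,}\qquad\omega_b(t)=\int\omega(t/x)\,\nu_b(dx).$$
Integration by parts in (8) gives
$$\Pi_T(b)=\int_0^\infty e^{-t}\omega_b(t)\,dt=\int\Pi(x)\,\nu_b(dx).$$

With $t=\Lambda(zb)$, define
$$R(z,b)=\int r(t/x)\,\nu_b(dx),\qquad \chi(z,b)=\int xB(t/x)\,\nu_b(dx).$$
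Admissibility gives $0\le R(z,b)\le\omega(z)$. From (6) and (5),
$$\kappa\Pi_T(b)\le R(z,b)+\chi(z,b),\tag{13}$$
$$\chi(z,b)=\int_0^zc(wb)\bigl[\omega(w)-R(w,b)\bigr]\frac{dw}{w}.\tag{14}$$

*Step 2: $R(z,b)$ is nonincreasing in $b$.* The derivative $\varrho'$ is continuous and nonnegative, and it tends to zero at infinity. By Lemma 3.1, $\varrho''$ is integrable. Since $\varrho(0+)=0$,
$$\varrho(\xi)=\int_0^\infty\min\{\zeta,\xi\}\,(-\varrho''(\zeta))\,d\zeta.$$
Substituting $\xi=x/t$ and integrating against $\nu_b$ yields
$$R(z,b)=\int_0^\infty\zeta\,\omega(z_\zeta)\,(-\varrho''(\zeta))\,d\zeta.$$
Here $z_\zeta$ is defined by $\Lambda(z_\zeta b)=\zeta\Lambda(zb)$, or equivalently by
$$\int_z^{z_\zeta}k(wb)\,\frac{dw}{w}=\log\zeta.$$
As $b$ increases, $k(wb)$ does not increase, so $z_\zeta$ can only move away from $z$. For $\zeta>1$, the factor $\omega(z_\zeta)$ can then only fall, and $-\varrho''\ge0$. For $\zeta<1$, it can only rise, and $-\varrho''\le0$. In both cases the integrand does not increase.

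*Step 3: integration.* Put $b_z=\tilde y(V(z))$. For $w<z$ we have $b_z\le b_w$, so $R(w,b_z)\ge R(w,b_w)$. By (14) and Tonelli's theorem,
$$\int_0^\infty\chi(z,b_z)V'(z)\,dz\le\int_0^\infty\bigl[\omega(w)-R(w,b_w)\bigr]\Bigl(\frac1w\int_w^\infty c(wb_z)V'(z)\,dz\Bigr)dw.$$
The factor in parentheses is $V'(w)$, by (9). Now integrate (13), with $b=b_z$, against $V'(z)\,dz$. The two integrals of $R$ are finite and cancel, leaving
$$\kappa\int_0^{\tilde p}\Pi_T(\tilde y(p))\,dp\le\int_0^\infty\omega V'\,dz=\phi(T,1).\qquad∎$$

### 4.4 Proof of Result 1

Only the inequality remains to be proved. Let $\kappa\ge3/4$ be admissible. Lemmas 2.2(ii), 4.2 and 4.3, together with (8), give
$$v_T\ \ge\ \kappa\int_0^\infty\mathbb E\min\{1,\tilde y(p)M_T\}\,dp-\mathbb E\int_0^1V(0,G(T)/s)\,ds.$$
By (9),
$$V(0,z)\le\tilde p\,\min\{1,\Lambda(0,z\tilde y(0))\}.$$
Lemma 4.1(a) and dominated convergence show that the error term vanishes as $n\to\infty$. Now let $\tilde y\uparrow y$, apply Lemma 2.1, and take the supremum over admissible $\kappa$. ∎

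## 5 Limits of the guarantee

### 5.1 The deterministic heuristic

The deterministic policy of Riseth (2017) earns no positive fraction of $\bar v_T$ uniformly over the parameters. To see this, fix a linear demand function in our time units. The policy sells at a rate of at most $\min\{S/(T-t),\|q\|_\infty G\}$. For any $t_0<T$, its total sales are therefore at most
$$\frac{t_0}{T-t_0}+\|q\|_\infty(M_\infty-M_{t_0}).$$
Let $T\to\infty$ and then $t_0\to\infty$. Sales tend to zero almost surely. Prices and stock are bounded, so the expected gain also tends to zero, whereas $\bar v_\infty>0$.

Since $T=\sigma^2/2$, this failure occurs at large volatility. It is consistent with the good performance reported by Riseth (2017) for $\sigma\le0.4$.

### 5.2 Demand with a drift

Suppose instead that $dG=\mu G\,dt+\sqrt2\,G\,dW$, with $0<\mu<1$ and $C=0$. Then the infimum of $v_T/\bar v_T$ over demand functions and deadlines is zero.

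We use the isoelastic demand of Xu and Hopp (2006), namely $q(a)=a^{-1/\theta}$, where $\theta=1-\mu-\varepsilon>0$ and $\varepsilon>0$. Selling at rate $x(t)$ earns $\int_0^Tx^{1-\theta}G^\theta\,dt$. The process $e^{\theta\varepsilon t}G(t)^\theta$ is a martingale with mean $1$, and we use it to change measure. Since $\int_0^Tx\le1$, Hölder's inequality gives
$$\int_0^Tx^{1-\theta}e^{-\theta\varepsilon t}\,dt\le\varepsilon^{-\theta}.$$
Hence $v_T\le\varepsilon^{-\theta}$.

With a forecast, the constant price $M_T^\theta$ sells all the stock. Dufresne's identity gives
$$\mathbb E M_\infty^\theta=\frac{\Gamma(\varepsilon)}{\Gamma(1-\mu)}.$$
We can approach this value with a finite $T$ and a compact price interval in $(0,\infty)$, on which $q$ is bounded. The infimum of the ratio is thus at most $\varepsilon^{-\theta}\Gamma(1-\mu)/\Gamma(\varepsilon)$, which tends to zero with $\varepsilon$.

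## 6 Conclusion

Under driftless GBM demand, a perfect forecast raises the optimal expected gain by a factor of at most $1/\kappa^*\le4/3$, and the factor $1/\kappa^*$ cannot be lowered. The worst case is approached as the deadline recedes. In that limit, the diffusion model and the Poisson model for a single item are governed by the same equation.

We leave two questions open. The first is whether the Hill–Kertz inequality for marginal values also holds with a finite deadline. The second is how the best constant depends on a fixed volatility, which would give a sharper bound for products with stable demand.

## Appendix: Proof of Lemma 4.1

**Regularity and part (a).** Put $x=\log u$ and $X=M_\tau+G(\tau)/u$, and let $\vartheta=G(\tau)/(uX)\in(0,1]$. Then
$$\partial_xX^{-n}=n\vartheta X^{-n},\qquad \partial_x\vartheta=-\vartheta(1-\vartheta),\qquad X^{-n}\le u^nG(\tau)^{-n}.$$
It follows that $\ell$ is at most a constant times $u^n$, and that every ratio $\partial_x^j\ell/\ell$ is bounded. In particular, $0<\beta\le n$ and all $x$-derivatives of $\beta$ are bounded.

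With $w=1/u$, Itô's formula for $X^{-n}$ gives $\ell_\tau=\ell_w+w^2\ell_{ww}$. This shows that $\ell$ is smooth, and that
$$\ell_\tau=\ell_{xx}+(1-u)\ell_x,\qquad f_\tau=(uf\beta)_u.\tag{15}$$
Since $f(0,u)=u^ne^{-u}/n!$, each $f(\tau,\cdot)$ is a probability density, and $Q(0,u)\to1$ as $n\to\infty$. Integrating (15) gives
$$Q_\tau=-uf\beta=u^2(Q_{uu}+Q_u).\tag{16}$$

Consider $\Theta(t)=G(t)/(u^{-1}-M_t)$, the reciprocal of the Asian option variable of Rogers and Shi (1995). Until $M$ reaches $1/u$, it satisfies $d\Theta=\Theta^2dt+\sqrt2\,\Theta\,dW$. By (16), $Q(T-t,\Theta(t))$ is a bounded martingale. It tends to zero if $M$ reaches $1/u$ by time $T$. Hence $Q(T,u)\le\mathbb P(M_T<1/u)$.

**The shape of $\beta$.** We show that $u\beta$ is nondecreasing, and that $\beta$ is nonincreasing and convex in $u$.

The function $\ell$ is a mixture of log-convex functions of $w=1/u$, so it is log-convex in $w$. Therefore $u\beta=-\partial_w\log\ell$ is nondecreasing in $u$.

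Let $\mathcal D=\partial_\tau-\partial_x^2-(1+2\beta-u)\partial_x$. Equation (15) gives $\mathcal D\beta=-u\beta$. Put
$$F_1=-\beta_x,\qquad F_2=\beta_{xx}-\beta_x=u^2\beta_{uu}.$$
Differentiation yields
$$\mathcal DF_1=(2\beta_x-2u)F_1+u\beta,$$
$$\mathcal DF_2=(6\beta_x-3u)F_2+4F_1^2+4uF_1.$$
Both functions are bounded. They vanish at $\tau=0$, where $\beta=n$.

The zeroth-order coefficients are bounded above, and $\mathcal D(1+x^2)/(1+x^2)$ is bounded below. The maximum principle therefore applies, with the barrier $\varepsilon e^{\theta\tau}(1+x^2)$ for a large constant $\theta$. It gives $F_1\ge0$, and then $F_2\ge0$.

**Part (b).** Let $h=f/Q=c/u$. Since $(\log f)_u=\beta/u-1$ is decreasing, $f$ is log-concave and its hazard rate $h$ is nondecreasing. Direct differentiation gives
$$\gamma:=\frac{uh_u}{h}=\beta-K\ge0,\qquad uK_u=K+cK-c\beta.\tag{17}$$

Let $Z$ have density $f$, and let $\mathbb E_u$ denote expectation given $Z>u$. Since $Q-f=\int_u^\infty f(w)\beta(w)\,dw/w$,
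$$K(u)=\mathbb E_u\bigl[\beta(Z)\,u/Z\bigr]\ge0.\tag{18}$$
Thus $h\le1$ and $0\le\gamma\le n$. By (16), $\Lambda_\tau=c\beta$, so
$$c_\tau=u(c\beta)_u=c\,\bigl[(1+\gamma)\beta+\beta_x\bigr].$$
This proves (b).

**A differential inequality.** The definition of $\eta$ gives $\eta=c\,\mathbb E_u[1-u/Z]$. Also, $h(u)Q(w)\le f(w)$ for $w\ge u$, and so
$$\eta\le\mathbb E_u[(u/Z)^2]\le1.$$
We bound (18) from below in two ways. Since $u\beta$ is nondecreasing,
$$K\ge\beta\,\mathbb E_u[(u/Z)^2]\ge\eta\beta.$$
Since $\beta$ is convex, $\beta(Z)\ge\beta(u)+\beta_u(u)(Z-u)$. Hence
$$cK\ge c\beta-\eta\beta+\eta u\beta_u.$$
Adding the two bounds and using (17), we find
$$K_u\ge\eta\beta_u.\tag{19}$$

**Part (c).** By (19), $\gamma_u=\beta_u-K_u\le(1-\eta)\beta_u\le0$. Since $\partial_x\log c=1+\gamma$, the function $c$ is log-concave in $x$. Therefore
$$\frac1{k(u)}=\int_0^\infty\frac{c(ue^{-s})}{c(u)}\,ds$$
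is nondecreasing. Also $k\ge1$, because $h$ is nondecreasing. The other claims in (c) were proved above.

**Part (d).** Write $\log(uc(u))=\Psi(\Lambda(u))$. Then $\Psi'(\Lambda)=(2+\gamma)/c$ is nonincreasing, so $\Psi$ is concave. Substituting $s=\Lambda(w)-\Lambda(u)$ in the definition of $\eta$ gives
$$\eta(u)=\int_0^\infty\exp\bigl(-s+\Psi(\Lambda(u))-\Psi(\Lambda(u)+s)\bigr)\,ds.$$
Hence $\eta$ is nondecreasing. Integrating (19) from $u_1$ to $u_2$, and using $\beta_u\le0$, proves (d). ∎
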